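# The Least Bias of Dither-Free Indirect Gradient Quantization and Its Trade-off with Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect stochastic gradient quantization (ISGQ) transmits the quantized forward and backward signals of a layer and multiplies them at the receiver. With fixed deterministic quantizers, correlation between the signals biases the product. We ask how small this bias can be made. We answer the question, up to logarithmic factors, for jointly normal signals whose correlation is arbitrary and whose means and variances lie in fixed ranges.

Consider $K$-level scalar quantizers and a batch of size $L$. Using the same quantizer for both signals leaves a worst-case bias of order at least $K^{-2}$. If the quantizers may differ between the signals and between positions in the batch, the optimum is $L^{-2}K^{-4}$. If they must also be monotone with mean squared error at most $D\le1$, the optimum is $L^{-2}K^{-4}D^{-3/4}$, provided $K$ and $K^2D$ exceed a constant times $\ln^3(KL)$. The construction pairs a fine uniform quantizer with a coarse one whose steps have softened edges. It also applies to a class of non-normal signals.

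## 1 Introduction

The stochastic gradient (SG) of a fully connected layer is the product of its backward and forward signals. Abdi and Fekri (2020) proposed to reduce communication by quantizing these two factors in place of the SG. Their simplest scheme, *naïve ISGQ*, applies a Lloyd–Max quantizer to each factor. They showed that it is unbiased for independent signals and can be biased for correlated ones.

The bias of a product of quantized signals is usually handled in one of three ways:

1. *Randomization.* Dithering makes the quantization error independent of the signal (Gray and Stockham 1993). It underlies Dithered-ISGQ and one-bit covariance estimation (Dirksen, Maly, and Rauhut 2022).
2. *Adaptation.* The MSE-ISGQ of Abdi and Fekri refits the reconstruction points on every batch.
3. *Correction.* For given quantizers and normal signals, the bias can be computed and then removed by a nonlinear map (Van Vleck and Middleton 1966; Johnson, Chou, and Gwinn 2013; Mena-Parra et al. 2018). For a common uniform quantizer, the worst-case bias is of the order of the squared step size (Widrow and Kollár 2008).

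**Contribution.** We ask what can be achieved with none of these, only by placing the thresholds and reconstruction points well. For the normal signals specified in §2, we prove the following.

- Identical quantizers for the two signals have bias at least $1/(8K^2+10)$.
- The least bias of any fixed scheme is $L^{-2}K^{-4}$, up to logarithmic factors. Already for $L=1$, this asymptotically halves the number of bits needed for a given bias.
- For monotone quantizers with distortion at most $D$, the least bias is $L^{-2}K^{-4}D^{-3/4}$, up to logarithmic factors and in the range stated in the abstract. In particular, a single monotone pair with distortion of Lloyd–Max order has bias at least of order $K^{-5/2}$.

Our objective differs from that of recent work on quantized matrix multiplication (Ordentlich and Polyanskiy 2024; Ang, Kim, and Pilanci 2026), which minimizes the mean squared error (MSE) of the product. Li and Li (2019) analyze the bias and variance of a given pair of unequal quantizers. We know of no earlier work that determines the least worst-case bias over all pairs.

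Several ingredients are borrowed. Combining a coarse and a fine scale is the principle of the vernier, and pairing thresholds exhaustively is used in deterministic stochastic computing (Jenson and Riedel 2016). The lower bound starts from an identity of the type found by Price (1958). Its energy argument, and the random shifts in our construction, adapt methods of discrepancy theory (Beck and Chen 1987; Alexander 1990). With $N=K^2$, the rate $K^{-5/2}=N^{-5/4}$ is the one that Bourgain, Lindenstrauss, and Milman (1989) obtained as a lower bound for approximating the three-dimensional ball by zonotopes.

## 2 Problem Statement and Motivation

For a batch of size $L$, the SG is $\boldsymbol G=\frac1L\boldsymbol\Delta\boldsymbol X^{\mathsf T}$. Each entry has the form $\frac1L\sum_k x_k\delta_k$, where the pairs $(x_k,\delta_k)$ have the law of a pair $(x,\delta)$.

A *$K$-level quantizer* is a step function on $\mathbb R$ with at most $K-1$ jumps. It is *monotone* if it is non-decreasing. A *fixed scheme* consists of $K$-level quantizers $P_1,Q_1,\dots,P_L,Q_L$ that do not depend on the data. It applies $P_k$ to column $k$ of $\boldsymbol X$ and $Q_k$ to column $k$ of $\boldsymbol\Delta$. Its bias over a class $\mathcal F$ of laws is

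$$\beta(\mathcal F)=\sup_{\mathcal F}\Big|\frac1L\sum_{k=1}^L\mathbb E\big[P_k(x)Q_k(\delta)\big]-\mathbb E[x\delta]\Big|.\tag{1}$$

Let $\mathcal G$ be the class of bivariate normal laws with means in $[-1,1]$, standard deviations in $[1,2]$ and any correlation $\rho\in[-1,1]$. Let $\mathcal G_\gamma$ be the subclass with $1-\rho^2\ge\gamma^2$. The *distortion* of a scheme is the largest MSE of any of its quantizers over $\mathcal G$.

Backward signals can be nonlinear functions of forward signals, so we prove the upper bounds for a larger class.

**Definition (Regular Laws).** Fix $A\ge4$. Let $\mathcal A$ consist of the functions $U$ that are holomorphic on the strip $|\operatorname{Im}z|<1/A$ and real on $\mathbb R$, with $|U'|\le A$ on the strip and $|U'|\ge1/A$ on $\mathbb R$. A law is *regular* if it is the law of $(U(z),V(z))$, where $z\sim\mathcal N(0,1)$ and $(U,V)$ is an independent random pair in $\mathcal A$ with

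$$\mathbb E\exp\big((U(0)^2+V(0)^2)/A^2\big)\le2 .$$

We write $\mathcal R$ for the class of regular laws.

We have $\mathcal G\subset\mathcal R$. Indeed, a normal pair with standard deviations $\sigma_x,\sigma_\delta$ is the sum of $(\sigma_x,\pm\sigma_\delta)z/\sqrt2$, with the sign of $\rho$, and an independent normal pair with variances at most 2.

Our design rests on the following observation:

*For smooth signals, the bias is essentially the correlation between the two quantization errors. The errors can be large and still nearly uncorrelated, provided that, as functions of the signals, they oscillate at different frequencies.*

Throughout, $\Lambda=\ln(KL)$, and $\varphi_\omega$ is the density of $\mathcal N(0,\omega^2)$. All proofs are in the supplementary document.

## 3 Fixed Quantizers with Least Bias

### Matched Quantizers

For normal signals, the two Lloyd–Max quantizers of naïve ISGQ coincide after standardization. This alone limits its accuracy.

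**Lemma 1.** *If $P_k=Q_k$ for every $k$, then $\beta(\mathcal G)\ge1/(8K^2+10)$.*

### Staggered Quantizers

Ignore logarithms for the moment. We quantize $x$ uniformly, so its error has frequencies of order $K$ and above.

For $\delta$, we start from a coarse quantizer with step $r\approx\sqrt D$ and smooth each of its edges over a width slightly above $1/K$. The resulting error has frequencies below those of the first error. We then spend the $K$ thresholds on the edges alone. Their spacing is about $1/(rK^2)$, so the two errors overlap only at frequencies of order $rK^2$ and above.

**Definition (Staggered Quantizers).** For a large constant $C_0$, let

$$R=C_0\sqrt\Lambda,\quad h=\frac{4R}K,\quad \omega=hR,\quad r=\min\Big(\frac{\sqrt D}3,\frac1{R^2}\Big),\quad \ell=\frac{40R^4}{rK^2},\quad J=\Big\lceil\frac Rr\Big\rceil .$$

Every $P_k$ equals the quantizer $P$ that clips to $[-R,R]$ and rounds to the nearest multiple of $h$. Given shifts $u_j\in[0,1)$ for $|j|\le J$, let

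$$\Theta_{jk}=\ell\Big(\mathbb Z+\frac{k+u_j}L\Big)\cap[-\omega R,\omega R],$$

$$Q_k(t)=-\big(J+\tfrac12\big)r+r\sum_{|j|\le J}\ \sum_{\theta\in\Theta_{jk}}\ell\,\varphi_\omega(\theta)\,\mathbf 1\{t\ge jr+\theta\}.\tag{2}$$

**Theorem 2.** *Fix $A\ge4$ and $q\ge5$. There are constants $C_0$ and $C$ such that the following holds whenever $K\ge C\Lambda^3$ and $C\Lambda^3K^{-2}\le D\le1$. For some choice of shifts, the staggered quantizers are monotone, have at most $K$ levels, and satisfy:*

- P1. *Each quantizer has MSE at most $D$ under every regular law.*
- P2. $\beta(\mathcal R)\le C\Lambda^7\,L^{-2}K^{-4}D^{-3/4}$.
- P3. *If $\gamma\ge C\Lambda^4/(LK^2\sqrt D)$, then $\beta(\mathcal G_\gamma)\le C(KL)^{-q}$.*

*Remark 1.* Independent uniform shifts work with probability at least $1-(KL)^{-q}$. They are drawn once, at design time, and the same shifts serve all regular laws. Encoding and decoding are then table lookups.

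### Limits of Fixed Schemes

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $K\ge2$ and $L\ge1$:*

- (a) *Every fixed scheme has $\beta(\mathcal G)\ge c\,L^{-2}K^{-4}$. This remains true if each product $P_k(x)Q_k(\delta)$ in (1) is replaced by an arbitrary function of the two quantization indices.*
- (b) *Every fixed scheme with monotone quantizers and distortion at most $D\le1$ has*
$$\beta(\mathcal G_\gamma)\ge c\,L^{-2}K^{-4}D^{-3/4}\qquad\text{for all }\ 0\le\gamma\le \frac c{LK^2\sqrt D}.$$

Without a constraint on distortion, the restriction on $K$ in Theorem 2 can be removed. This covers one-bit quantization.

**Corollary 4.** *For all $K\ge2$ and $L\ge1$, the least bias of a fixed scheme, over $\mathcal G$ or over $\mathcal R$, lies between $cL^{-2}K^{-4}$ and $C\Lambda^7L^{-2}K^{-4}$. The upper bound is attained by monotone quantizers with reconstruction values $O(\Lambda)$. For independent samples, each entry of the quantized SG then has variance $O(\Lambda^4/L)$.*

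**Rate-Distortion Analysis.** Take a single monotone pair ($L=1$) and let $D=K^{-2\alpha}$ with $0\le\alpha<1$. The least bias over $\mathcal G$ is

$$K^{-4+\frac32\alpha+o(1)}.$$

The exponent moves linearly from $-4$ to $-5/2$ as the distortion approaches its smallest possible order $K^{-2}$. It is always better than the exponent $-2$ of matched quantizers.

**Dependence on the Correlation.** The worst laws are nearly collinear. For a common uniform quantizer, the bias is classically known to decay rapidly once $\sqrt{1-\rho^2}$ exceeds the step size, roughly $1/K$ (Widrow and Kollár 2008). Property P3 lowers this threshold to $1/(LK^2\sqrt D)$, up to logarithmic factors. By Theorem 3(b), no monotone fixed scheme with distortion at most $D$ lowers it further.

## 4 Application to Generalized Linear Functions

Consider the model $\sigma(\boldsymbol W\boldsymbol x)$ with its matching loss, whose backward signal is $\boldsymbol\delta=\sigma(\boldsymbol W\boldsymbol x)-\boldsymbol t$. Assume:

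- **A1.** The input is $\boldsymbol x\sim\mathcal N(\boldsymbol 0,\boldsymbol I_n)$.
- **A2.** The activation lies in $\mathcal A$ for some $A$. An example is $\sigma(y)=y/10+\ln(1+e^y)$.
- **A3.** The target has entries in $[-1,1]$. It is a possibly random function of the projection of $\boldsymbol x$ on a subspace $S$.

**Corollary 5.** *Assume A1–A3. Suppose that row $\boldsymbol w_i$ of $\boldsymbol W$ has norm at most 2, and that the projections of $\boldsymbol w_i$ and of the coordinate vector $\boldsymbol e_j$ on $S^\perp$ have norm at least $1/2$. Then the law of $(x_j,\delta_i)$ is regular, with a constant depending only on $\sigma$. Hence P1, P2 and the upper bound of Corollary 4 apply to entry $(i,j)$ of the SG.*

One fixed scheme therefore serves all such weights, including those that make $\delta_i$ nearly a function of $x_j$ and the target. No smoothness is required of the target.

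## 5 Conclusion

For the normal class $\mathcal G$, we determined the least bias of fixed deterministic ISGQ up to logarithmic factors. For monotone quantizers, we also determined its trade-off with distortion in the range of Theorem 2. The optimal schemes treat the two signals differently, even when the signals have the same distribution.

The results are asymptotic, the constants are not optimized, and we report no experiments. The lower bounds use uncertainty in the marginals, and they do not cover data-dependent scaling or nonlinear corrections applied to a whole batch. The upper bounds do not cover rectified signals. We leave open the exact logarithmic factors, and whether Theorem 3(b) needs monotonicity.

## Supplementary Document

### A. Proof of Lemma 1

Write $\beta=\beta(\mathcal G)$ and take standard normal marginals. By Mehler's formula, the averaged expectation in (1) is $M(\rho)=\sum_{n\ge0}\alpha_n\rho^n$. Here $\alpha_n$ is the average over $k$ of the squared $n$-th orthonormal Hermite coefficient of $P_k$.

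If a $K$-level quantizer $P$ has coefficients $a_n$, the Gaussian distortion-rate bound gives

$$\sum_{n\ge2}a_n^2=\mathbb E\big(P(x)-a_0-a_1x\big)^2\ge a_1^2/K^2 .$$

Thus $S=\sum_{n\ge2}\alpha_n$ satisfies $(K^2+1)S\ge\alpha_1+S=M(1)-M(0)\ge1-2\beta$. Also $S/2\le M(1)-2M(\tfrac12)+M(0)\le4\beta$. Hence $8\beta(K^2+1)\ge1-2\beta$. ∎

### B. Proof of Theorem 2

Constants depend only on $A$ and $q$. We call a quantity *negligible* if it is $O((KL)^{-q})$ once $C_0$ is large enough, uniformly in the shifts and the signals. Put $\lambda=\ell/L$.

We use two bounds on the trapezoidal error $\lambda\sum_{\theta\in\lambda(\mathbb Z+u)}\Psi(\theta)-\int\Psi$ of a rapidly decaying function $\Psi$.

- **(T1)** If $\Psi$ is Lipschitz, the error has modulus at most $\lambda^2\,\mathrm{TV}(\Psi')/12$. This follows from Poisson summation.
- **(T2)** Suppose $\Psi$ is holomorphic on $|\operatorname{Im}\theta|<y$, decays uniformly there, and has $L^1$ norm at most $M$ on each horizontal line. Then the error has modulus at most $2M/(e^{2\pi y/\lambda}-1)$ (Trefethen and Weideman 2014, Theorem 5.1).

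**Step 1: levels and distortion.** The hypotheses give $r\ge10R^3/K$. Therefore

$$\lambda\le\ell\le h,\qquad \omega R\le0.4\,r,\qquad r\le R^{-2}.\tag{3}$$

The quantizer $P$ has at most $K/2+2$ levels. Each $Q_k$ has at most $(3R/r)(3\omega R/\ell)=0.9K$ jumps, all positive.

Since $\omega/\ell\ge R$, Poisson summation and the normal tail bound give $\sum_{\theta\in\Theta_{jk}}\ell\varphi_\omega(\theta)=1+O(e^{-R^2/2})$. By (3), the points $(j+\frac12)r$ lie outside the edges. So $Q_k$ fixes those in $[-R,R]$, up to a negligible error.

By monotonicity, on $[-R/2,R/2]$ every quantizer errs by at most $r$ plus a negligible amount. Regular signals are sub-Gaussian and the quantizers are $O(R)$, so the rest of the line contributes negligibly to the MSE. Since $r^2\le D/9$, P1 follows.

**Step 2: decomposition of the bias.** Condition on $(U,V)$. By the same tail bound, it suffices to treat fixed $U,V\in\mathcal A$ with $|U(0)|,|V(0)|\le R/4$. Inside expectations, $U$ and $V$ stand for $U(z)$ and $V(z)$.

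Let $e$ be the $h$-periodic rounding error, so that $P(s)=s+e(s)$ on $[-R,R]$. Let $\Gamma$ be the convolution of $\varphi_\omega$ with $t\mapsto r(\lfloor t/r\rfloor+\frac12)$. For a bounded function $T$, define

$$\mathrm{err}_j(T)=\lambda\sum_{\theta\in\lambda(\mathbb Z+u_j)}\varphi_\omega(\theta)T(jr+\theta)-\int\varphi_\omega(\theta)T(jr+\theta)\,d\theta ,$$

and let $\Xi(t)=r\sum_{|j|\le J}\mathrm{err}_j(\mathbf 1_{(-\infty,t]})$. Both the supremum norm and the total variation of $\Xi$ are $O(R)$.

For each $j$, the $L$ lattices in (2) interlace to form $\lambda(\mathbb Z+u_j)$. Hence $\frac1L\sum_kQ_k=\Gamma+\Xi$ on $[-R/2,R/2]$, up to negligible truncation errors. The bias is therefore, up to a negligible error,

$$\mathbb E\big[U\,(\Gamma(V)-V)\big]+\mathbb E\big[e(U)\Gamma(V)\big]+\mathbb E\big[U\,\Xi(V)\big]+\mathbb E\big[e(U)\Xi(V)\big].\tag{4}$$

**Step 3: the first three terms are negligible.** Let $y_0=1/(4A^3)$. Cauchy's estimate gives $|U''|\le2A^2$ on $|\operatorname{Im}z|\le y_0$. So on this strip $\operatorname{Re}U'$ has constant sign and modulus at least $1/(2A)$. For real $z$ and $|y|\le y_0$, it follows that

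$$|y|/(2A)\le|\operatorname{Im}U(z+iy)|\le A|y| .$$

Let $\Psi$ be holomorphic with $|\Psi(z)|\le M(1+|z|)$ on $|\operatorname{Im}z|\le y$, where $y\le y_0$. Shifting the contour by $\pm iy$ gives, for real $\xi$,

$$\big|\mathbb E\big[\Psi(z)e^{i\xi U(z)}\big]\big|\le CMe^{-|\xi|y/(2A)}.\tag{5}$$

The same holds for $V$.

*First term.* The function $\Gamma(t)-t$ is $r$-periodic with mean zero and bounded Fourier coefficients. Apply (5) to each mode, with $\Psi=U$ and $y=y_0$. As $1/r\ge R^2$, the term is $O(Re^{-\pi y_0R^2/A})$.

*Second term.* For complex $t$ we have $|\Gamma(t)-t|\le r\exp\big((\operatorname{Im}t)^2/(2\omega^2)\big)$. Take $y=\omega\sqrt\Lambda$, which is at most $R^{-2}$ by (3). Then $\Psi=\Gamma\circ V$ satisfies the hypothesis of (5) with $M=CRe^{A^2\Lambda/2}$. The Fourier series of $e$ converges boundedly and has frequencies $2\pi n/h$ with $n\ne0$. Since $y/h=C_0\Lambda$, the term is $O(Re^{A^2\Lambda/2-\pi C_0\Lambda/A})$.

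*Third term.* It equals $r\sum_j\mathrm{err}_j(T_0)$, where $T_0(t)=\mathbb E[U\mathbf 1\{V\ge t\}]$. Because $\operatorname{Re}V'$ has constant sign, $V$ is injective on $|\operatorname{Im}z|<y_0$. Its image contains the strip $|\operatorname{Im}t|<y_0/(2A)$.

Now $T_0(t)$ is an integral of $U\varphi_1$ from $V^{-1}(t)$ to $\pm\infty$. So it extends holomorphically to that strip and is $O(R)$ there. By (T2) with $y=\omega\sqrt\Lambda$, the term is $O(R^2e^{\Lambda/2-2\pi C_0\Lambda})$.

**Step 4: the fourth term for one pair $(U,V)$.** This term is

$$Z(U,V)=r\sum_{|j|\le J}\mathrm{err}_j(T_1),\qquad T_1(t)=\mathbb E\big[e(U)\mathbf 1\{V\ge t\}\big].$$

The function $e$ has a periodic primitive bounded by $h^2$. One integration by parts in $z$ gives $|T_1|\le Ch^2$.

Moreover, $T_1'(t)=-e\big(U(V^{-1}(t))\big)p(t)$, where $p$ is the density of $V(z)$. Both $p$ and $p'$ are bounded, and $U\circ V^{-1}$ is monotone and $A^2$-Lipschitz. Hence $|T_1'|\le Ch$, and $T_1'$ has variation at most $Ch$ on each interval of length $h$. As $\omega\ge h$, the function $\Psi=\varphi_\omega\,T_1(jr+\cdot)$ satisfies

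$$\mathrm{TV}(\Psi')\le C\big(h^2/\omega^2+h/\omega+1\big)\le C .$$

By (T1), $|\mathrm{err}_j(T_1)|\le C\lambda^2$.

Let the shifts be independent and uniform. The errors $\mathrm{err}_j(T_1)$ are then independent with mean zero, and there are at most $3R/r$ of them. Hoeffding's inequality gives

$$\Pr\big(|Z(U,V)|>b\big)\le2\exp\Big(-\frac{b^2}{CRr\lambda^4}\Big).\tag{6}$$

**Step 5: all pairs at once.** Let $\eta=e^{-(q+1)\Lambda}$. Cover $[-R,R]$ by $O(R)$ intervals of length $1/A$. On each of them, $U$ and $V$ are determined to accuracy $\eta$ by $O(\Lambda)$ Taylor coefficients with $O(\Lambda)$ bits each. So the pairs of Step 2 contain an $\eta$-net, in the uniform norm on $[-R,R]$, of size at most $\exp(CR\Lambda^2)$.

Suppose $|U-U^*|\le\eta$ on $[-R,R]$, and let $F$ be a function of bounded variation. Since $U(z)$ has density at most $A$,

$$\mathbb E\big[|F(U)-F(U^*)|\,\mathbf 1\{|z|\le R\}\big]\le2A\eta\,\mathrm{TV}(F).$$

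On the relevant ranges, $e$ and $\Xi$ have variation $O(R)$. Thus moving to a nearest net point changes $Z$ negligibly.

A union bound in (6) now shows that, with probability at least $1-(KL)^{-q}$, every pair satisfies $|Z|\le C\lambda^2\sqrt r\,R\Lambda$ up to a negligible error. Since $r\ge\sqrt D/(3R^2)$,

$$\lambda^2\sqrt r\,R\Lambda=\frac{1600\,R^9\Lambda}{r^{3/2}K^4L^2}\le\frac{C\Lambda^7}{L^2K^4D^{3/4}} .$$

This proves P2.

**Step 6: proof of P3.** For a law in $\mathcal G_\gamma$, write $\delta=\delta_0+\frac\gamma2z'$, where $z'$ is standard normal and independent of the normal pair $(x,\delta_0)$. Represent $(x,\delta_0)$ as in §2.

Conditionally on $z'$, Steps 2 and 3 apply as before. Averaging the fourth term over $z'$ replaces $T_1$ by the entire function $T_1*\varphi_{\gamma/2}$.

The hypothesis gives $\gamma/2\ge\lambda R$, and (3) gives $\omega\ge\lambda R$. So (T2) applies with $y=\lambda R\sqrt\Lambda$ and $M\le Ce^\Lambda$. The fourth term is $O(Re^{\Lambda-2\pi C_0\Lambda})$, which is negligible. ∎

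### C. Proof of Theorem 3

All constants in this section are absolute. Put $N=LK^2$ and $F(s,t)=\frac1L\sum_kP_k(s)Q_k(t)$. The distribution $\Pi=\partial_s\partial_tF$ is a measure with fewer than $N$ atoms $v=(s_v,t_v)$, which we call *vertices*. It is positive when the quantizers are monotone.

**Step 1: small bias makes the projections of $\Pi$ flat.** Let $z,z'$ be independent standard normal variables. For $a\in[1,\frac32]$, $\varepsilon\in[0,1]$ and $m,m'\in[-1,1]$, consider

$$x=m+z,\qquad\delta=m'+az+\varepsilon z' .$$

These laws lie in $\mathcal G_{\varepsilon/2}$. So $B(m,m')=\mathbb E[F(x,\delta)-x\delta]$ is bounded in modulus by $\beta:=\beta(\mathcal G_{\varepsilon/2})$.

Fix a smooth even probability density $\kappa$, supported in $[-\frac14,\frac14]$ and positive in the interior. Let $H$ be smooth and supported in $[-\frac12,\frac12]$. The function $\kappa(m)H(m'-am)$ is supported in $[-1,1]^2$, and its mixed derivative has $L^1$ norm at most $C\|H''\|_1$.

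Integrate $B$ against this mixed derivative, and move both derivatives onto $F(s,t)-st$. With $w=\kappa*\varphi_1$ and $\pi_v=w(s_v)\Pi(\{v\})$, we obtain

$$\Big|\sum_v\pi_v\,(H*\varphi_\varepsilon)(t_v-as_v)-\int H\Big|\le C\beta\,\|H''\|_1 .\tag{7}$$

For $\varepsilon=0$, the convolution is read as $H$.

**Step 2: proof of (a).** Take $\varepsilon=0$ and $a=1$. Some open subinterval of $[-\frac12,\frac12]$ of length $1/N$ contains none of the points $t_v-s_v$. Take $H$ to be a bump on it with $\int H\ge c/N$ and $\|H''\|_1\le CN$. Then (7) gives $\beta\ge c/N^2$. An arbitrary function of the two indices gives the same bound on the number of vertices, so the argument covers that case too.

For (b), put $r=\sqrt D$ and $\varepsilon=c_0/(Nr)$, where $c_0$ is a small constant. The constants below do not depend on $c_0$. The distortion-rate bound gives $D\ge K^{-2}$, so $\varepsilon\le c_0r$.

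**Step 3: small distortion spreads the vertices.** Partition $\mathbb R$ into intervals $I$ of length $r$, with left ends $s_I$. Let $P$ be any of the $2L$ quantizers. For almost all $s$ and $s'$ in the left and right neighbours of $I$, monotonicity gives

$$dP(I)\le3r+|P(s)-s|+|P(s')-s'| .$$

The distortion under $\mathcal N(0,4)$ gives $\int(P(s)-s)^2e^{-s^2/8}ds\le Cr^2$. Squaring the previous inequality and averaging over $s,s'$ therefore yields $\sum_IdP(I)^2e^{-s_I^2/7}\le Cr$. Multiplying the bounds for $P_k$ and $Q_k$, and using convexity in $k$, we get

$$\sum_{I,I'}\Pi(I\times I')^2\,e^{-(s_I^2+s_{I'}^2)/7}\le Cr^2 .\tag{8}$$

By Cauchy–Schwarz, $\int e^{-(s^2+t^2)/10}\,d\Pi\le C$.

Discard the vertices with $|t|>2+2|s|$. For these, $|t-as-y|\ge1+|t|/4$ whenever $|y|\le\frac12$. Their total contribution to (7) is thus at most $C\varepsilon^3\|H\|_1$. So (7) holds for the remaining vertices, with $\beta$ replaced by $\beta'=\beta+\varepsilon^3$. We may assume that $\beta'$ is below a small absolute constant, since otherwise there is nothing to prove.

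Put $\tilde\pi_v=(1+|s_v|)^2\pi_v$. We have $w(s)^2\le Ce^{-s^2+|s|/2}$, while the remaining vertices satisfy $(s^2+t^2)/7\le5s^2/7+C(1+|s|)$. Hence, for these vertices,

$$\sum_v\pi_v\le C,\qquad\sum_{I,I'}\tilde\pi(I\times I')^2\le Cr^2 .\tag{9}$$

**Step 4: two energies are close.** For $u\in\{\varepsilon,r\}$, let $\kappa_u(y)=\kappa(y/u)/u$ and $p_u=\kappa_u*\varphi_\varepsilon$. The density $p_u$ is even and bounded by $C/u$. Its third absolute moment is at most $Cu^3$.

Let $\chi(a,y)=\kappa(a-\frac54)\kappa(y)$, and define

$$\tau_u(a,y)=\sum_v\pi_v\,p_u(t_v-as_v-y),\qquad\mathcal E_u=\iint\chi\,\tau_u^2\,da\,dy .$$

Taking $H=\kappa_u(\cdot-y)$ in (7) gives $|\tau_u-1|\le C\beta'/u^2$ on the support of $\chi$. Taking $H=\kappa*\kappa_u$ gives $\iint\chi\tau_u=1+O(\beta')$. Thus $\mathcal E_u=1+O(\beta')+\iint\chi(\tau_u-1)^2$, and

$$\mathcal E_\varepsilon-\mathcal E_r\le C\beta'+C\beta'^2/\varepsilon^4 .\tag{10}$$

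**Step 5: the diagonal part of the energy.** Expand $\mathcal E_u=\sum_{v,v'}\pi_v\pi_{v'}k_u(v,v')$. For $v=(s,t)$ and $v'=(s',t')$, the kernel is

$$k_u(v,v')=\iint\chi(a,y)\,p_u(t-as-y)\,p_u(t'-as'-y)\,da\,dy\ \in[0,C/u].$$

Apply (7) to a fixed bump $0\le H\le1$ supported in $[-\frac1{16},\frac1{16}]$. By (9), the vertices with $|t_v-as_v|>\frac18$ contribute at most $Ce^{-c/\varepsilon^2}$. So for each $a$, the vertices with $|t_v-as_v|\le\frac18$ have total weight at least $c$.

By Cauchy–Schwarz, their squared weights sum to at least $c/N$. Each of them satisfies $\int\kappa(y)p_\varepsilon(t_v-as_v-y)^2dy\ge c/\varepsilon$. Therefore

$$\sum_v\pi_v^2\,k_\varepsilon(v,v)\ge\frac c{N\varepsilon}.\tag{11}$$

**Step 6: the remaining part.** Let $d=|v-v'|>r$. We claim that

$$|k_r(v,v')-k_\varepsilon(v,v')|\le C(1+|s|)^2(1+|s'|)^2\,r^2/d^3 .\tag{12}$$

In the integral defining $k_u$, put $\xi=t-as-y$ and $\xi'=t'-as'-y$. The region where $|\xi|$ or $|\xi'|$ exceeds $d/10$ contributes at most $(C/u)(u/d)^3=Cu^2/d^3$.

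On the rest of the domain, $|t-t'|\le\frac32|s-s'|+d/5$. If $|s-s'|<d/4$, this is impossible, and (12) follows.

If $|s-s'|\ge d/4$, change variables from $(a,y)$ to $(\xi,\xi')$. The rest of the integral becomes

$$\iint_{|\xi|,|\xi'|\le d/10}k_0(t-\xi,t'-\xi')\,p_u(\xi)p_u(\xi')\,d\xi\,d\xi',$$

where

$$k_0(t,t')=\frac1{|s-s'|}\,\chi\Big(\frac{t-t'}{s-s'},\frac{t's-ts'}{s-s'}\Big).$$

We have $k_0\le C/d$, and the second derivatives of $k_0$ are at most $C(1+|s|+|s'|)^2/d^3$. In the Taylor expansion, the linear terms vanish by symmetry. So for both values of $u$,

$$k_u(v,v')=k_0(t,t')+O\big((1+|s|+|s'|)^2u^2/d^3\big).$$

This proves (12).

For pairs with $d\le r$, use $k_r\le C/r$, and drop the off-diagonal terms of $\mathcal E_\varepsilon$. This is allowed because the weights are non-negative. Together with (11) and (12), we obtain

$$\mathcal E_\varepsilon-\mathcal E_r\ge\frac c{N\varepsilon}-C\sum_{v,v'}\tilde\pi_v\tilde\pi_{v'}\frac{r^2}{(r+|v-v'|)^3}.$$

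Group the vertices by the squares $I\times I'$. Since $(1+|n|)^{-3}$ is summable over $\mathbb Z^2$, Young's inequality and (9) bound the last sum by $(C/r)\sum\tilde\pi(I\times I')^2\le Cr$. Hence, for small $c_0$,

$$\mathcal E_\varepsilon-\mathcal E_r\ge(c/c_0-C)\,r\ge r .$$

**Step 7: conclusion.** Comparing with (10) gives $\beta'\ge c\min(r,\sqrt r\,\varepsilon^2)=c\sqrt r\,\varepsilon^2$. Since $\varepsilon^3\le c_0\sqrt r\,\varepsilon^2$, for small $c_0$ we conclude that

$$\beta(\mathcal G_{\varepsilon/2})\ge\tfrac c2\sqrt r\,\varepsilon^2=\tfrac c2\,c_0^2\,L^{-2}K^{-4}D^{-3/4}.$$

The class $\mathcal G_\gamma$ grows as $\gamma$ decreases, so (b) follows. ∎

### D. Proofs of the Corollaries

**Corollary 4.** The lower bound is Theorem 3(a), together with $\mathcal G\subset\mathcal R$.

For the upper bound, let $M=\lfloor\sqrt L\rfloor$ and $K'=M(K-1)+1$. Then $K\sqrt L/4\le K'\le KL$. If $K'$ is below a constant, the zero quantizers suffice.

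Otherwise, apply Theorem 2 with $K'$ levels, batch size 1 and $D=1$. This gives a pair $P,Q$ with bias at most $C\Lambda^7K'^{-4}$. Both have jumps of size $O(\Lambda/K')$ and values $O(\sqrt\Lambda)$.

Write $P=\sum_{a=1}^MP^{(a)}$, giving each summand at most $K-1$ of the jumps and the initial value $P(-\infty)/M$. Split $Q$ in the same way. Every summand is monotone and is $O(\Lambda/M)$.

Assign the $M^2$ pairs $(\sqrt L\,P^{(a)},\sqrt L\,Q^{(b)})$ to $M^2$ positions of the batch, and zero quantizers to the other positions. Then $\frac1L\sum_kP_k(s)Q_k(t)=P(s)Q(t)$, so the bias is unchanged. Each product is $O(\Lambda^2)$, which gives the variance bound. ∎

**Corollary 5.** Let $\boldsymbol p$ and $\boldsymbol p'$ be the normalized projections of $\boldsymbol e_j$ and $\pm\boldsymbol w_i$ on $S^\perp$, with the sign chosen so that $\boldsymbol p^{\mathsf T}\boldsymbol p'\ge0$. Let $\boldsymbol v$ be the unit vector along $\boldsymbol p+\boldsymbol p'$. Then $|v_j|$ and $|\boldsymbol w_i^{\mathsf T}\boldsymbol v|$ lie in $[1/(2\sqrt2),2]$.

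Write $\boldsymbol x=z\boldsymbol v+\boldsymbol x^\perp$. By A1 and A3, $z$ is standard normal and independent of $(\boldsymbol x^\perp,\boldsymbol t)$. We have $(x_j,\delta_i)=(U(z),V(z))$, where

$$U(z)=v_jz+x_j^\perp,\qquad V(z)=\sigma\big(z\,\boldsymbol w_i^{\mathsf T}\boldsymbol v+\boldsymbol w_i^{\mathsf T}\boldsymbol x^\perp\big)-t_i .$$

By A2, both functions lie in $\mathcal A$ with $A$ replaced by $3A$. Since $\sigma$ is Lipschitz and $|t_i|\le1$, their values at $0$ are sub-Gaussian, with a constant depending only on $\sigma$. Enlarging $A$ once more makes the law regular. ∎
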